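# Empirical risk minimization under summable strong mixing: a Donsker theorem with a sharp entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** One bounded function of a strongly mixing sequence obeys the central limit theorem as soon as the mixing coefficients are summable. The known entropy criteria for a whole class of functions require faster mixing as the class grows. We show that this trade-off is unnecessary up to bracketing entropy of order $\ln^2(1/\varepsilon)$, and that this order is exact. Below the threshold, summability alone gives uniform convergence at rate $n^{-1/2}$ and the uniform central limit theorem. This covers the empirical distribution function, halfspaces and semialgebraic classes in every dimension. We also obtain relative uniform convergence bounds and fast rates for Empirical Risk Minimization (ERM), with exponents that do not depend on the dimension. Above the threshold, ERM can converge at an arbitrarily slow polynomial rate, however large the polynomial order of mixing.

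**Keywords** Generalization performance · ERM principle · Strong mixing · Donsker theorem · Bracketing entropy

## 1 Introduction

The generalization ability of ERM rests on the uniform convergence of empirical risks to expected risks. For independent observations this is well understood. Classes of moderate capacity converge uniformly at rate $n^{-1/2}$ (Vapnik 1998), and a finite bracketing integral gives a uniform central limit theorem (Ossiander 1987).

Much of this theory survives under $\beta$-mixing, because distant blocks can be coupled with independent copies (Yu 1994; Arcones and Yu 1994; Doukhan et al. 1995). In particular, summable $\beta$-mixing coefficients suffice for bounded VC classes (Rio 1998).

Strong mixing, or $\alpha$-mixing, provides no such coupling. The usual substitute is to control each function separately and add the bounds over a net. Zou et al. (2009), following Modha and Masry (1996), do this for exponentially decaying coefficients. Uniform central limit theorems under geometric decay appear in Ben Hariz (2005) and in a recent preprint (arXiv:2612.26461). When $\alpha(k)=O(k^{-a})$, only finitely many moments of the normalized sums stay bounded. The criteria of Andrews and Pollard (1994), Hansen (1996) and Mohr (2020) therefore need $a$ to grow with the dimension of the class.

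More is known for the empirical distribution function. The condition $a>3$ of Yoshihara (1975) was improved by several authors, including Shao and Yu (1996), and finally to $a>1$ by Rio (2017, Chap. 7). As far as we know, the sufficiency of $\sum_k\alpha(k)<\infty$ has remained open even on the real line.

Zou et al. (2009) end by asking what essentially distinguishes ERM with dependent samples from ERM with independent ones. We answer this question for summable and polynomial strong mixing. Up to entropy $c\ln^2(1/\varepsilon)$, the rate of uniform convergence and the Gaussian limit survive, although the constant can be exponential in the dimension. At entropy $C\ln^2(1/\varepsilon)$, the rate itself can be lost. Our main tool is a maximal inequality in which $N$ functions cost a factor $\exp(C\sqrt{\ln N})$ instead of a power of $N$.

Section 2 fixes the notation and Sect. 3 states the results. The uniform convergence bounds are proved in Sect. 4, and the upper and lower bounds for ERM in Sect. 5. Section 6 concludes.

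## 2 Preliminaries

Let $\mathcal Z=\{z_i\}_{i\in\mathbb Z}$ be a stationary sequence in a measurable space, with marginal law $P$. We write $Ph=\int h\,dP$.

**Definition 1** The strong mixing coefficients of $\mathcal Z$ are
$$\alpha(k)=\sup\big|\mathrm{Prob}(E\cap E')-\mathrm{Prob}(E)\mathrm{Prob}(E')\big|,$$
where $E\in\sigma(z_i:i\le0)$ and $E'\in\sigma(z_i:i\ge k)$.

**Assumption 1** (Summable strong mixing) $A:=1+\sum_{k\ge1}\alpha(k)<\infty$.

**Remark 1** Assumption 1 is in force throughout. Since $\alpha$ is nonincreasing, it implies $k\alpha(k)\le A$ and $k\alpha(k)\to0$. It holds for all exponentially strongly mixing sequences. It cannot be dropped from the central limit theorem even for one bounded function (see Bradley 1997).

For a finite interval $I\subset\mathbb Z$ put
$$S_Ih=\sum_{i\in I}\big(h(z_i)-Ph\big),\qquad S_n=S_{[1,n]}.$$
A class $\mathcal F$ is *Donsker* if $n^{-1/2}S_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.

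Given a hypothesis space $\mathcal H$ and a loss $\ell(f,z)$, the expected and empirical risks are
$$\mathcal E(f)=P\ell(f,\cdot),\qquad \mathcal E_n(f)=\frac1n\sum_{i=1}^n\ell(f,z_i).$$
Their minimizers over $\mathcal H$, assumed to exist, are $f_{\mathcal H}$ and $f_{\mathbf z}$. The *loss class* is $\{\ell(f,\cdot):f\in\mathcal H\}$.

**Definition 2** An $\varepsilon$-bracket for a norm $\|\cdot\|$ is a set $[l,u]=\{h:l\le h\le u\}$ with $\|u-l\|\le\varepsilon$. The least number of $\varepsilon$-brackets covering $\mathcal F$ is $\mathcal N(\mathcal F,\varepsilon,\|\cdot\|)$.

A ball of radius $\varepsilon/2$ in the supremum norm is an $\varepsilon$-bracket for that norm, so our results also apply to the covering numbers used by Zou et al. (2009). The role of the $L_2$ norm is taken by
$$\|h\|_*=\max\Big\{\sqrt A\,P|h|,\ \sup_{|u|\le|h|}\ \sup_{m\ge1}\big(m^{-1}\mathrm E(S_mu)^2\big)^{1/2}\Big\}.$$
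This norm is monotone in $|h|$. For independent observations it is at most $\|h\|_{L_2(P)}$.

The letter $C$ denotes constants that may change from line to line. They are absolute unless a dependence is indicated. A nonmeasurable supremum of sums over an interval is replaced by its minimal measurable majorant, taken as a function of the observations in that interval. Upper bounds by measurable functions of those observations pass to this majorant almost surely.

## 3 Main results

Our first theorem contains no trade-off between the mixing rate and the entropy.

**Theorem 1** *There are absolute constants $c_0,C>0$ with the following property. Let $\mathcal F$ have a measurable envelope $F$ with $\|F1_{\{F>B\}}\|_*\to0$ as $B\to\infty$. Suppose that for some $H\ge1$,*
$$\ln\big(2\mathcal N(\mathcal F,\varepsilon,\|\cdot\|_*)\big)\le H+c_0\ln^2(1/\varepsilon),\qquad 0<\varepsilon\le1.\tag{1}$$
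*Then $\mathcal F$ is Donsker, and for every $n$,*
$$\mathrm E\max_{J\subset[1,n]}\ \sup_{h\in\mathcal F}|S_Jh|\le e^{C\sqrt H}\,(1+\|F\|_*)\sqrt n,\tag{2}$$
*where $J$ ranges over intervals.*

The norm $\|\cdot\|_*$ need not be computed in applications.

**Corollary 1** *Suppose that $|h|\le1$ for all $h\in\mathcal F$. Suppose also that for some $D\ge1$ and every probability measure $Q$,*
$$\mathcal N(\mathcal F,\varepsilon,L_2(Q))\le(e/\varepsilon)^D,\qquad0<\varepsilon\le1.\tag{3}$$
*Then $\mathcal F$ is Donsker, and the left side of (2) is at most $e^{CD}\sqrt{An}$.*

*Condition (3) holds for Boolean combinations of a bounded number of halfspaces in any fixed finite-dimensional feature space. In particular, the empirical distribution function of every stationary sequence in $\mathbb R^d$ with $\sum_k\alpha(k)<\infty$ satisfies the uniform central limit theorem.*

**Corollary 2** *Let $\mathcal F$ have an envelope in $L_s(P)$, $2<s<\infty$, and let $\alpha(k)=O(k^{-a})$ with $a>s/(s-2)$. If*
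$$\ln\mathcal N(\mathcal F,\varepsilon,L_1(P))=o\big(\ln^2(1/\varepsilon)\big),\tag{4}$$
*then $\mathcal F$ is Donsker. For bounded classes, every $a>1$ suffices.*

**Remark 2** (i) The mixing conditions in both corollaries are the classical conditions for a single function. The quantity $n/A$ acts as the effective number of observations.

(ii) For bounded classes with $L_2$ bracketing numbers $\mathcal N(x)$, Andrews and Pollard (1994) require
$$\sum_k k^{q-2}\alpha(k)^{\gamma/(q+\gamma)}<\infty,\qquad\int_0^1x^{-\gamma/(2+\gamma)}\mathcal N(x)^{1/q}dx<\infty$$
for an even $q$ and some $\gamma>0$. If $\mathcal N(x)\asymp x^{-D}$ and $\alpha(k)\asymp k^{-a}$, this forces $a>D-1$. Corollary 2 allows every $D$ for every $a>1$, and also allows superpolynomial bracketing numbers.

(iii) Under summability alone, Rio (2017, Chaps. 7 and 8) treats certain ellipsoids of smooth functions, and bounds the uniform deviation of the real empirical distribution function by $O(n^{-1/2}\ln n)$. Corollary 1 removes this logarithm.

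We next bound relative deviations, which are smaller for functions of small variance.

**Theorem 2** *Let $\alpha(k)\le\overline\alpha k^{-a}$ with $a>1$ and $\overline\alpha\ge1$. Let $|h|\le1$ on $\mathcal F$, and put $N=\mathcal N(\mathcal F,1/n,L_1(P))$. Then*
$$\mathrm E\sup_{h\in\mathcal F}\frac{|S_nh|}{\sqrt n\,(Ph^2)^{\frac{a-1}{2a}}+n^{\frac1{a+1}}}\le\exp\Big(C_{a,\overline\alpha}\sqrt{\ln(2N)}\Big).$$
*Under (4), the right side is $n^{o(1)}$.*

These results give the following generalization bounds.

**Proposition 1** *Let the loss take values in $[0,1]$, and let $0<\eta<1$.*

(i) *Suppose that the loss class satisfies (3). Let $g$ be a positive integer with $n\alpha(g)/g\le\eta/4$. With probability at least $1-\eta$,*
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le\ln(e/\eta)\Big(e^{CD}\sqrt{A/n}+8g/n\Big).$$
*The choice $g=\lceil2\sqrt{An/\eta}\rceil$ is always allowed.*

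(ii) *Suppose that $\alpha(k)=O(k^{-a})$ with $a>1$, that the loss class satisfies (4), and that for some $B$ and all $f\in\mathcal H$,*
$$P\big(\ell(f,\cdot)-\ell(f_{\mathcal H},\cdot)\big)^2\le B\big(\mathcal E(f)-\mathcal E(f_{\mathcal H})\big).$$
*With probability at least $1-\eta$,*
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le\eta^{-2}\,n^{-\frac a{a+1}+o(1)}.$$

Neither the order $\ln^2(1/\varepsilon)$ in Theorem 1 nor the exponential dependence on $D$ in Corollary 1 can be improved.

**Theorem 3** *For every $a>1$ there are a stationary sequence with $\alpha(k)=O(k^{-a})$ and a constant $L=L(a)\ge1$ such that the following hold.*

(i) *For every $\gamma\in(0,1/2)$ there is a $[0,1]$-valued loss class $\mathcal F$ with*
$$\ln\mathcal N(\mathcal F,\varepsilon,\|\cdot\|_\infty)\le1+L\gamma^{-2}\ln^2(1/\varepsilon),\qquad 0<\varepsilon\le 1,$$
*for which $\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\ge n^{-\gamma}/4$ with probability at least $1-e^{-n}$, for every $n\ge2$.*

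(ii) *For every $D\ge8L$ there is a $[0,1]$-valued class satisfying (3) with*
$$\sup_n\ n^{-1/2}\,\mathrm E\sup_{h\in\mathcal F}|S_nh|\ge\tfrac12e^{D/(32L)}.$$

**Remark 3** (i) With independent observations, the classes in Theorem 3(i) are Donsker, and the quantity in Theorem 3(ii) is $O(\sqrt D)$.

(ii) The entropy bounds used by Zou et al. (2009) are powers of $1/\varepsilon$, far above the threshold. By Theorem 3, such bounds alone imply no polynomial learning rate under polynomial strong mixing.

(iii) The exponent $a/(a+1)$ in Proposition 1 is optimal for every algorithm. Consider the Markov chain on $[0,1]$ that stays at $x$ with probability $1-x$ and otherwise jumps according to the density $(a+1)x^a$. Its stationary density is $ax^{a-1}$, and $\alpha(k)=O(k^{-a})$ (Doukhan et al. 1994). For $t=(4n)^{-1/(a+1)}$, the sample misses $[0,t]$ with probability at least $3/4-t^a$. The noiseless threshold classifiers at $0$ and $t$ are then indistinguishable, although they disagree on a set of probability $t^a$.

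## 4 Proof of uniform convergence bounds

We first establish a maximal inequality for finitely many subadditive processes. We then apply it recursively inside brackets.

We use three classical facts. If $\xi$ and $\xi'$ depend on observations at least $k$ steps apart, one in the past and one in the future, then
$$|\mathrm{Cov}(\xi,\xi')|\le4\alpha(k)\|\xi\|_\infty\|\xi'\|_\infty,\qquad|\mathrm{Cov}(\xi,\xi')|\le C\alpha(k)^{1-2/s}\|\xi\|_s\|\xi'\|_s\quad(s>2).\tag{5}$$
Also, for bounded $h$, the variance of $n^{-1/2}S_nh$ converges, and $n^{-1/2}S_nh$ converges in law to the centered normal distribution with the limiting variance. See Ibragimov and Linnik (1971) and Davydov (1968).

**Lemma 1** (Grothendieck; see Pisier 2012) *Let $\mathcal B$ be a bilinear form of norm at most one on a product of two real $L_\infty$ spaces. There are positive linear functionals $\varphi,\psi$ of norm one such that $|\mathcal B(u,v)|\le2\varphi(u^2)^{1/2}\psi(v^2)^{1/2}$ for all $u,v$.*

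The first part of the next lemma is due to Dehling and Philipp (1982). The second is an analogue of the variance inequality of Viennet (1997) for $\beta$-mixing sequences.

**Lemma 2** (i) *Let $U,V$ be random vectors of norm at most $R$ in a Euclidean space. Suppose that $U$ depends on the past and $V$ on the future, at least $k$ steps apart. Then*
$$\mathrm E\langle U,V\rangle\le\langle\mathrm EU,\mathrm EV\rangle+8\alpha(k)R^2.$$

(ii) *There is a probability measure $Q$ such that $\|h\|_*\le5\sqrt A\,\|h\|_{L_2(Q)}$ for all bounded $h$.*

*Proof* For (i), apply Lemma 1 to the covariance, whose norm is at most $4\alpha(k)$ by (5). Sum over orthonormal coordinates and use the Cauchy–Schwarz inequality.

For (ii), Lemma 1 gives positive functionals $\varphi_k$ of norm one on $L_\infty(P)$ with
$$|\mathrm{Cov}(h(z_0),h(z_k))|\le8\alpha(k)\varphi_k(h^2).$$
By Yosida and Hewitt (1952), $\varphi_k$ is the sum of a measure $Q_k$ of mass at most one and a positive functional that vanishes on sets $E_j$ with $P(E_j)\to1$. Apply the inequality to $h1_{E_j}$ and let $j\to\infty$. This replaces $\varphi_k$ by $Q_k$.

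Hence $\|h\|_*^2\le Q'h^2$, where $Q'=AP+16\sum_k\alpha(k)Q_k$. This measure has mass at most $17A$, and we normalize it. □

A *block process* is a family of nonnegative variables $M_I$, indexed by finite intervals, with three properties:

- $M_I$ is a measurable function of $(z_i)_{i\in I}$, the same function for all intervals of equal length.
- $M_J\le M_I$ almost surely when $J\subset I$.
- $M_{I\cup J}\le M_I+M_J$ almost surely when $I$ and $J$ are adjacent.

We write $M_m=M_{[1,m]}$. A function $\Delta\ge0$ *dominates* $M$ if $M_I\le\sum_{i\in I}\Delta(z_i)$. Our basic example, for a class $\mathcal C$, is
$$M_I(\mathcal C)=\max_{J\subset I}\ \sup_{h,h'\in\mathcal C}|S_J(h-h')|.$$
The *$g$-pieces* of $[1,m]$ are its consecutive subintervals of length $g$, the last possibly shorter. The next lemma adapts the argument of Hoffmann-Jørgensen (1974).

**Lemma 3** *Let $M$ be a block process, and let the random variable $G$ bound $M$ on every $g$-piece of $[1,m]$. For $t>0$ put $q=\mathrm{Prob}\{M_m>t\}$. Then for every integer $k\ge1$,*
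$$\mathrm{Prob}\{M_m>kt+2kG\}\le q^k+\frac mg\alpha(g)\sum_{i=0}^{k-1}q^i.$$

*Proof* Call a union of consecutive pieces a run. Let $E_k$ be the event that there are $k$ runs, separated from each other by at least one piece, on each of which $M>t$.

Scan from the left, close a run as soon as $M$ exceeds $t$ on it, skip one piece, and repeat. Each closed run has $M\le t+G$. Outside $E_k$ at most $k-1$ runs are closed, so $M_m\le(k-1)(t+2G)+t$.

Let $B_j$ be the event that the first run closes at piece $j$. These events are disjoint and have total probability $q$. For $k\ge2$, the event $E_k$ implies that some $B_j$ occurs and that the pieces from $j+2$ onward contain $k-1$ separated runs with $M>t$. At most $m/g$ values of $j$ are possible. Therefore
$$\mathrm{Prob}(E_k)\le q\,\mathrm{Prob}(E_{k-1})+(m/g)\alpha(g).$$
Induction from $\mathrm{Prob}(E_1)=q$ finishes the proof. □

Let $r\ge2$ and $b>0$. We call $\Delta\ge0$ *$(r,b)$-regular* if $A^{1-1/r}P\Delta\le b$ and, for all $m$ and all $t\ge bm^{1/r}$, there is an integer $g\ge1$ with
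$$\mathrm{Prob}\{G>t\}+\frac mg\alpha(g)\le\frac{mb^r}{t^r},\qquad G=\max_{g\text{-pieces }I}\ \sum_{i\in I}\Delta(z_i).\tag{6}$$
In that case $c\Delta$ is $(r,cb)$-regular for $c>0$. If $\Delta$ dominates $M$, Lemma 3 gives
$$\mathrm{Prob}\{M_m>3kt\}\le(\mathrm EM_m/t)^k+kmb^r/t^r.\tag{7}$$
This holds for all $t>0$, since it is trivial for $t<bm^{1/r}$.

**Lemma 4** (i) *If $\|h\|_*\le\sigma$ with $\sigma>0$, then $|h|+P|h|$ is $(2,10\sigma)$-regular.*

(ii) *Under the mixing condition of Theorem 2, a constant $B>0$ is $(a+1,2\overline\alpha AB)$-regular.*

(iii) *For every $h$ and $m$, $\mathrm E\max_{J\subset[1,m]}|S_Jh|\le C\|h\|_*\sqrt m$.*

*Proof* (i) For $\Delta=|h|+P|h|$ we have $\sqrt A\,P\Delta\le2\sigma$. Take $g=\lfloor t\sqrt A/(4\sigma)\rfloor\ge t\sqrt A/(8\sigma)$. Then $gP\Delta\le t/2$. Chebyshev's inequality on each piece gives $\mathrm{Prob}\{G>t\}\le4m\sigma^2/t^2$. Also $(m/g)\alpha(g)\le Am/g^2\le64m\sigma^2/t^2$.

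(ii) Take $g=\lfloor t/B\rfloor\ge t/(2B)$. Then $G\le t$ and $(m/g)\alpha(g)\le\overline\alpha m(2B/t)^{a+1}$.

(iii) We use Ottaviani's argument; compare Bücher (2015). We may assume $0<\|h\|_*<\infty$. Let $b=10\|h\|_*$ and $t\ge b\sqrt m$, and choose $g$ by (i).

Let $B_j$ be the event that piece $j$ is the first at whose end the partial sum exceeds $3t$ in absolute value. Let $D_j$ be the event that the sum over the pieces from $j+2$ onward has absolute value at most $t$. Then $\mathrm{Prob}(D_j)\ge1/2$, and $|S_mh|>t$ on $B_j\cap D_j\cap\{G\le t\}$. Hence
$$\tfrac12\sum_j\mathrm{Prob}(B_j)\le\mathrm{Prob}\{|S_mh|>t\}+\mathrm{Prob}\{G>t\}+\frac mg\alpha(g)\le\frac{2mb^2}{t^2}.$$
If no $B_j$ occurs and $G\le t$, every partial sum has absolute value at most $4t$. Thus $\mathrm{Prob}\{\max_J|S_Jh|>8t\}\le5mb^2/t^2$, and we integrate. □

**Theorem 4** *Let $M^1,\dots,M^N$ be block processes dominated by one $(r,b)$-regular function. Let $v>0$, and suppose that $\mathrm EM^j_m\le v\sqrt m$ for all $j$ and all $m\le n$. Then for $m\le n$,*
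$$\mathrm E\max_{j\le N}M^j_m\le\exp\Big(C_r\sqrt{\ln(2N)}\Big)\big(v\sqrt m+bm^{1/r}\big).$$

*Proof* Put $k=\lceil r\rceil+1$. We shall choose an integer $K\ge4$ depending only on $r$. Until that choice, constants do not depend on $K$. Set
$$p=\log_2K+\sqrt{\ln N},\qquad X_I=\Big(\frac1N\sum_j(M_I^j)^p\Big)^{1/p},\qquad\phi(m)=\mathrm EX_m.$$
Then $p\ge2$ and $K^{1/p}\le2$. By Minkowski's inequality, $X$ is a block process with the same dominating function $\Delta$.

*Step 1* Truncate. Fix $m$ with $AK^p\le m\le n$, so that $\alpha(m)\le K^{-p}$. Put
$$T=K^{1/k}\phi(m)+b(Km)^{1/r}.$$
By (7), $\mathrm{Prob}\{X_m>u\}\le C_rK^{-1}(T/u)^2$ for $u\ge T$. Consequently
$$K\,\mathrm E\big[X_m1_{\{X_m>T\}}\big]\le C_rT.\tag{8}$$

Cut $[1,Km]$ into intervals $I_1,\dots,I_K$ of length $m$, and define
$$Y_i^j=M^j_{I_i}1_{\{X_{I_i}\le T\}},\qquad U_i=\big((Y_i^j)^{p/2}\big)_{j\le N}.$$
Give $\mathbb R^N$ the inner product $\langle x,y\rangle=N^{-1}\sum_jx_jy_j$. Then $\|U_i\|^2\le T^p$.

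*Step 2* Separate the largest block. For nonnegative numbers $y_1,\dots,y_K$,
$$\sum_iy_i\le3\Big(\sum_iy_i^p\Big)^{1/p}+K\Big(\sum_{i'\ge i+2}(y_iy_{i'})^{p/2}\Big)^{1/p}.$$
Indeed, the first term bounds the largest number together with its neighbors. Every other number is at most its geometric mean with the largest.

Apply this to $Y_1^j,\dots,Y_K^j$ and take the normalized $\ell_p$ norm over $j$. Subadditivity gives
$$X_{Km}\le\sum_iX_{I_i}1_{\{X_{I_i}>T\}}+6T+K\Big(\sum_{i'\ge i+2}\langle U_i,U_{i'}\rangle\Big)^{1/p}.\tag{9}$$

*Step 3* Bound the inner products. Let $s=K^pv\sqrt m$. Markov's inequality gives $\mathrm{Prob}\{Y_1^j>s\}\le K^{-p}$. By the Cauchy–Schwarz inequality,
$$\big(\mathrm E(Y_1^j)^{p/2}\big)^2\le2s^p+2K^{-p}\,\mathrm E(Y_1^j)^p.$$
Averaging over $j$ gives $\|\mathrm EU_1\|^2\le2s^p+2(T/K)^p$. By stationarity and Lemma 2(i),
$$\mathrm E\langle U_i,U_{i'}\rangle\le10\big(s^p+(T/K)^p\big),\qquad i'\ge i+2.$$
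By Jensen's inequality, the last term of (9) has expectation at most $(10K^2)^{1/p}(Ks+T)\le13(Ks+T)$. Together with (8), this yields
$$\phi(Km)\le C_rK^{1/k}\phi(m)+C_rb(Km)^{1/r}+13K^{p+1}v\sqrt m.\tag{10}$$

*Step 4* Solve the recursion. Let $\omega(m)=v\sqrt m+bm^{1/r}$. Let $\Lambda=\max_{m\le n}\phi(m)/\omega(m)$, attained at $m'$.

If $m'\le AK^{p+1}$, then $\phi(m')\le m'P\Delta$ and $A^{1-1/r}P\Delta\le b$ give $\Lambda\le K^{p+1}$.

Otherwise take $m=\lceil m'/K\rceil$. Then $AK^p\le m\le2m'/K$ and $\omega(m)\le(2/K)^{1/r}\omega(m')$. Since $\phi(m')\le\phi(Km)$, inequality (10) gives
$$\Lambda\le2C_rK^{1/k-1/r}\Lambda+2C_r+13K^{p+1}.$$
Because $k>r$, we can choose $K$ so that the coefficient of $\Lambda$ on the right is at most $1/2$.

In both cases $\Lambda\le C_r'K^p$. Finally, $\max_jM^j_m\le N^{1/p}X_m\le e^{\sqrt{\ln N}}X_m$. □

**Remark 4** Induction on the block length is familiar for $\rho$-mixing sequences (Ibragimov 1975). Here (9) reduces the interaction of distant blocks to one inner product, so the mixing error is paid once for all $N$ processes. Each $M^j$ may itself be a supremum, which permits the recursion below.

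*Proof of Theorem 1* Write $\mathcal N(\varepsilon)=\mathcal N(\mathcal F,\varepsilon,\|\cdot\|_*)$.

*Step 1* Control one bracket. Fix $n$. Let $w(\varepsilon)$ be the supremum of $m^{-1/2}\mathrm EM_m(\mathcal C)$ over $m\le n$ and over nonempty $\mathcal C\subset\mathcal F$ contained in an $\varepsilon$-bracket $[l,u]$. The function $\Delta=(u-l)+P(u-l)$ dominates $M(\mathcal C)$, so
$$w(\varepsilon)\le2\varepsilon\sqrt n.\tag{11}$$

Partition $\mathcal C$ into at most $\mathcal N(\varepsilon^2)$ nonempty sets $\mathcal C_j$, each inside an $\varepsilon^2$-bracket. Choose $h_j\in\mathcal C_j$ and put
$$M^j=M(\mathcal C_j)+M(\{h_j,h_1\}).$$
Then $M(\mathcal C)\le2\max_jM^j$. Every $M^j$ is dominated by $2\Delta$, which is $(2,20\varepsilon)$-regular. Since $\|h_j-h_1\|_*\le\varepsilon$, Lemma 4(iii) allows $v=w(\varepsilon^2)+C\varepsilon$ in Theorem 4. Thus, for an absolute constant $C_1$,
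$$w(\varepsilon)\le\exp\Big(C_1\sqrt{\ln(2\mathcal N(\varepsilon^2))}\Big)\big(w(\varepsilon^2)+\varepsilon\big).$$

Set $c_0=(10C_1)^{-2}$ and $\Theta=e^{C_1\sqrt H}$. By (1), the exponential factor is at most $\Theta\varepsilon^{-1/5}$. Therefore $W(\varepsilon)=w(\varepsilon)/\sqrt\varepsilon$ satisfies
$$W(\varepsilon)\le\Theta\varepsilon^{3/10}\big(W(\varepsilon^2)+1\big)\le\tfrac12\big(W(\varepsilon^2)+1\big),\qquad\varepsilon\le\varepsilon_0:=(2\Theta)^{-4}.$$
By (11), $W(\varepsilon)\to0$ as $\varepsilon\to0$. Iteration gives, for every $n$,
$$w(\varepsilon)\le\sqrt\varepsilon,\qquad\varepsilon\le\varepsilon_0.\tag{12}$$

*Step 2* Prove (2). Partition $\mathcal F$ into at most $\mathcal N(\varepsilon_0)$ nonempty sets $\mathcal C_j$ inside $\varepsilon_0$-brackets, and choose $h_j\in\mathcal C_j$. The variable in (2) is at most $\max_jM_n^j$, where
$$M^j=M(\mathcal C_j)+M(\{h_j,0\}).$$
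These processes are dominated by $3(F+PF)$. By (12) and Lemma 4, Theorem 4 applies with $r=2$ and $v=b=C(1+\|F\|_*)$. Since $\ln(2\mathcal N(\varepsilon_0))\le CH$, we obtain (2).

*Step 3* Prove asymptotic equicontinuity. Fix $\varepsilon\le\varepsilon_0$ and a set $\mathcal C\subset\mathcal F$ inside an $\varepsilon$-bracket. For $B>0$ put $F_B=F1_{\{F>B\}}$. Apply Lemma 3 to $M(\mathcal C)$ on $[1,n]$ with
$$t=e\sqrt{\varepsilon n},\qquad k=\lceil\varepsilon^{-1/4}\rceil,\qquad g=\Big\lceil\frac{\sqrt{\varepsilon n}}{2(B+2PF)}\Big\rceil.$$
By (12), $q\le1/e$. Since $g$ is of order $\sqrt n$ and $g\alpha(g)\to0$, we have $(n/g)\alpha(g)\to0$.

Because $2(F+PF)$ dominates $M(\mathcal C)$, we may take
$$G=2g(B+2PF)+2\max_{g\text{-pieces }I}|S_IF_B|.$$
For large $n$ the first term is at most $t/2$. Chebyshev's inequality then gives $\mathrm{Prob}\{G>t\}\le3\|F_B\|_*^2/\varepsilon$. Letting $n\to\infty$ and then $B\to\infty$, we get
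$$\limsup_n\mathrm{Prob}\{M_n(\mathcal C)>3kt\}\le e^{-k}.$$
Hence a partition of $\mathcal F$ by $\mathcal N(\varepsilon)$ brackets satisfies
$$\limsup_n\mathrm{Prob}\Big\{\max_jM_n(\mathcal C_j)>6e\,\varepsilon^{1/4}\sqrt n\Big\}\le\mathcal N(\varepsilon)\exp(-\varepsilon^{-1/4}).\tag{13}$$
By (1), the right side tends to zero with $\varepsilon$.

*Step 4* Identify the limit. If $h$ is a finite linear combination of elements of $\mathcal F$, then $|h|\le cF$ for some $c$. The bounded function $h1_{\{F\le B\}}$ obeys the central limit theorem. The normalized sum of the remainder has $L_2$ norm at most $c\|F_B\|_*$, uniformly in $n$. Letting $B\to\infty$ shows that $h$ obeys the central limit theorem too.

Thus the finite-dimensional distributions have centered Gaussian limits. Together with (13), this proves weak convergence to a tight limit (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.6). □

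*Proof of Corollary 1* Take $Q$ from Lemma 2(ii), and truncate the bracket endpoints to $[-1,1]$. Since
$$D\ln(1/\varepsilon)\le D^2/(4c_0)+c_0\ln^2(1/\varepsilon),$$
the class $\mathcal F/(5\sqrt A)$ satisfies (1) with $H=CD^2$. Its constant envelope has norm at most one. Theorem 1 gives the first assertion.

The bracketing bound for halfspaces is known (Clarkson 1988; Braverman et al. 2021). We recall the argument for an arbitrary $Q$. After adding a constant feature, it suffices to treat the sets $\{x\in\mathbb R^d:\langle\theta,x\rangle\ge0\}$. The sets
$$R(\theta_1,\dots,\theta_d)=\{x:\langle\theta_i,x\rangle>0>\langle\theta_j,x\rangle\text{ for some }i,j\}$$
form a VC class. By uniform convergence for independent samples, some set $V$ of at most $C_d\varepsilon^{-4}$ points meets every such set of $Q$-measure greater than $\varepsilon^2$. Add the coordinate vectors to $V$. The hyperplanes $x^\perp$, $x\in V$, then cut $\mathbb R^d$ into pointed cones with at most $2|V|^{d-1}$ extreme rays in total.

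By Carathéodory's theorem, each $\theta\ne0$ is a combination, with strictly positive coefficients, of unit generators $\theta_1,\dots,\theta_d$ of extreme rays of one closed cone. Repetitions are allowed. The set $R(\theta_1,\dots,\theta_d)$ misses $V$, so it has measure at most $\varepsilon^2$. Outside it, $\langle\theta,x\rangle$ has the sign of $\langle\sum_i\theta_i,x\rangle$.

Each of these polynomially many tuples therefore determines an $\varepsilon$-bracket. Polynomial bracketing bounds are preserved by boundedly many Boolean operations, and orthants are intersections of halfspaces. □

*Proof of Corollary 2* Choose $s'\in(2,s)$ with $a(1-2/s')>1$. By (5), $\|h\|_*\le C'\|h\|_{s'}$, where $C'$ depends on $s'$ and the mixing coefficients. This verifies the envelope condition.

Truncate the brackets to $[-F,F]$. Hölder's inequality gives $\|u-l\|_{s'}\le\|u-l\|_1^\vartheta\|2F\|_s^{1-\vartheta}$ for some $\vartheta>0$. Hence (4) implies (1) for a finite $H$. □

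*Proof of Theorem 2* Constants here depend on $a$ and $\overline\alpha$. Put $r=a+1$ and $\kappa=(a-1)/(2a)$. If $|u|\le|h|\le1$, then
$$|\mathrm{Cov}(u(z_0),u(z_k))|\le\min\{Ph^2,4\overline\alpha k^{-a}\}.$$
Summing over $k$ gives $\|h\|_*\le C(Ph^2)^\kappa$.

Let $d(h)=\sqrt n(Ph^2)^\kappa+n^{1/r}$. Let $h_1,\dots,h_{2N}$ be the bracket endpoints, truncated to $[-1,1]$. The processes $M(\{h_j,0\})/d(h_j)$ are dominated by the constant $2n^{-1/r}$. By Lemma 4, Theorem 4 applies with $v=Cn^{-1/2}$ and $b=Cn^{-1/r}$. Thus
$$\mathrm E\max_j|S_nh_j|/d(h_j)\le\exp\big(C\sqrt{\ln(2N)}\big).$$

If $h\in[l,u]$, then $|S_nh|\le\max\{|S_nl|,|S_nu|\}+1$. Moreover $Pl^2$ and $Pu^2$ are at most $Ph^2+2/n$. Since $1/2-\kappa=1/(2a)\le1/r$, we get $d(l),d(u)\le3d(h)$. The theorem follows. □

## 5 Proof of generalization bounds

We now deduce the upper bounds for ERM and construct the examples of Theorem 3.

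*Proof of Proposition 1* (i) Let $M_I=\max_{J\subset I}\sup_f|S_J\ell(f,\cdot)|$. The excess risk is at most $2M_n/n$, and Corollary 1 gives $\mathrm EM_n\le e^{CD}\sqrt{An}$. Apply Lemma 3 with
$$G=g,\qquad t=e^{1+CD}\sqrt{An},\qquad k=\lceil\ln(2/\eta)\rceil.$$
Then $M_n\le k(t+2g)$, except with probability at most $e^{-k}+2n\alpha(g)/g\le\eta$. This proves the bound. The stated choice of $g$ is allowed because $\alpha(g)\le A/g$.

(ii) Apply Theorem 2 to the functions $\ell(f,\cdot)-\ell(f_{\mathcal H},\cdot)$. Let $x$ be the excess risk of $f_{\mathbf z}$. Its empirical excess risk is nonpositive. By Markov's inequality, with probability at least $1-\eta$,
$$x\le\eta^{-1}n^{o(1)}\Big(n^{-1/2}(Bx)^{\frac{a-1}{2a}}+n^{-\frac a{a+1}}\Big).$$
Solve for $x$ and use $2a/(a+1)<2$. □

The lower bound uses many independent copies of a binary process with rare long runs. Maximal correlation does not increase under independent repetition, and we compute it by the standard Fock space expansion for Poisson variables (see Surgailis 1984). The order $\ln^2n$ was suggested by the seed length of the generator of Impagliazzo et al. (1994).

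*Proof of Theorem 3*

*Step 1* Construct the sequence. Put $\lambda=a+1$ and
$$\mu(t)=c\,2^{-\lambda(\log_2t)^2},\qquad t\ge1,$$
with $c$ chosen so that $\sum_{t\in\mathbb N}t\mu(t)=1/4$. For $j\ge1$ and integers $s\le t$, let $\Pi(j,s,t)$ be independent Poisson variables with means $\mu(t-s+1)$.

Define $z_i\in\{0,1\}^{\mathbb N}$ by setting $z_i(j)=1$ exactly when $\Pi(j,s,t)>0$ for some $s\le i\le t$. This sequence is stationary, and $\mathrm Ez_i(j)\le1/4$.

*Step 2* Bound the mixing coefficients. Fix $k\ge1$. The observations up to time $0$ are determined by
$$\Pi(j,s,t)\ \ (t<0),\qquad R(j,s)=\sum_{t\ge0}\Pi(j,s,t)\ \ (s\le0).$$
Those from time $k$ onward are determined by
$$\Pi(j,s,t)\ \ (s>k),\qquad R'(j,t)=\sum_{s\le k}\Pi(j,s,t)\ \ (t\ge k).$$
Call these families $(\xi_i)$ and $(\xi'_l)$, with means $(m_i)$ and $(m'_l)$. Each consists of independent Poisson variables. Let $\tau_{il}=\mathrm{Cov}(\xi_i,\xi'_l)$, and let $\rho$ be the norm of the form $\tau(u,v)=\sum\tau_{il}u_iv_l$ on $\ell_2(m)\times\ell_2(m')$.

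We claim that $\alpha(k)\le\rho$, and may assume $\rho\le1$. For finitely supported $u$, put
$$e_u=\prod_i(1+u_i)^{\xi_i}e^{-u_im_i},$$
and define $e'_v$ similarly. The Poisson generating function gives
$$\mathrm Ee_u=1,\qquad\mathrm Ee_ue_{\tilde u}=e^{\langle u,\tilde u\rangle},\qquad\mathrm Ee_ue'_v=e^{\tau(u,v)}.$$
For finite combinations $\Phi=\sum c_ue_u$ and $\Psi=\sum d_ve'_v$, put $\Phi_q=\sum c_uu^{\otimes q}$ and $\Psi_q=\sum d_vv^{\otimes q}$. Expanding the exponentials gives
$$\mathrm{Var}\,\Phi=\sum_{q\ge1}\frac{\|\Phi_q\|^2}{q!},\qquad|\mathrm{Cov}(\Phi,\Psi)|\le\sum_{q\ge1}\frac{\rho^q\|\Phi_q\|\|\Psi_q\|}{q!}\le\rho\sqrt{\mathrm{Var}\,\Phi\ \mathrm{Var}\,\Psi}.$$
By uniqueness of generating functions, such combinations are dense in the two $L_2$ spaces. This proves the claim.

The only nonzero covariances are between $R(j,s)$ and $R'(j,t)$ with the same $j$. Put $x=1-s$ and $y=t-k+1$. The two means are at least $\mu(x)$ and $\mu(y)$, and the covariance is $\mu(x+y+k-1)$. The form is block diagonal in $j$, so its norm is at most the Hilbert–Schmidt norm of one block:
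$$\rho^2\le\sum_{x,y\ge1}\frac{\mu(x+y+k-1)^2}{\mu(x)\mu(y)}\le\sum_{d>k}d\,\frac{\mu(d)}{\mu(d/2)}=2^\lambda\sum_{d>k}d^{1-2\lambda}=O(k^{-2a}).$$
In the second inequality, $d=x+y+k-1$. We used that $\mu$ decreases, that $\min(x,y)\le d/2$, and that $\max(x,y)\le d$. Hence $\alpha(k)=O(k^{-a})$.

*Step 3* Construct the losses. Choose $L\ge1$ so that
$$N_n:=\lceil n/\mu(n)\rceil\le\exp(L\ln^2n),\qquad n\ge2.$$
With probability at least $1-e^{-n}$, some $j\le N_n$ has $\Pi(j,1,n)>0$, and hence $z_1(j)=\dots=z_n(j)=1$. Call this event $E$.

Given weights $1\ge w_1\ge w_2\ge\cdots$ tending to zero, let $\mathcal H=\{0,1,2,\dots\}$ and
$$\ell(0,z)=\tfrac12,\qquad\ell(j,z)=\tfrac12+w_j\big(\tfrac12-z(j)\big).$$
Then $f_{\mathcal H}=0$, and hypothesis $j$ has excess risk at least $w_j/4$. Also
$$\mathcal N(\mathcal F,\varepsilon,\|\cdot\|_\infty)\le1+\#\{j:w_j>\varepsilon\}.$$

For (i), take $w_j=\exp(-\gamma\sqrt{(\ln j)/L})$. This gives the stated entropy bound, and $w_{N_n}\ge n^{-\gamma}$. On $E$, the minimal empirical risk is at most $1/2-n^{-\gamma}/2$, and it is attained because $w_j\to0$. Every minimizer $j$ therefore has $w_j\ge n^{-\gamma}$.

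For (ii), take $w_j=j^{-1/D}$. Then (3) holds, since $1+\varepsilon^{-D}\le(e/\varepsilon)^D$. Let $n=\lceil e^{D/(8L)}\rceil$, so that $\ln n\le D/(4L)$. On $E$,
$$n^{-1/2}\sup_h|S_nh|\ge\tfrac34\sqrt n\,e^{-(L/D)\ln^2n}\ge\tfrac34n^{1/4}\ge\tfrac34e^{D/(32L)}.$$
Since $\mathrm{Prob}(E)\ge2/3$, the assertion follows. □

## 6 Conclusions

Summable strong mixing, the classical condition for one bounded function, also gives the uniform central limit theorem for classes with bracketing entropy up to a small multiple of $\ln^2(1/\varepsilon)$. For these classes ERM has excess risk of order $n^{-1/2}$. Under polynomial mixing, the entropy condition (4) and a variance condition, it attains the optimal exponent $a/(a+1)$. The difference from independent sampling appears in two places: the constant can be exponential in the dimension, and the rate can fail once the entropy is a large multiple of $\ln^2(1/\varepsilon)$.

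Two questions remain. We have found the order of the entropy threshold, but not its critical constant as a function of $a$. We also do not know the smallest possible factor in place of $n^{o(1)}$ in Proposition 1(ii).

## References

Andrews, D. W. K., & Pollard, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *International Statistical Review*, *62*, 119–132.

Arcones, M. A., & Yu, B. (1994). Central limit theorems for empirical and U-processes of stationary mixing sequences. *Journal of Theoretical Probability*, *7*, 47–71.

Ben Hariz, S. (2005). Uniform CLT for empirical process. *Stochastic Processes and their Applications*, *115*, 339–358.

Bradley, R. C. (1997). On quantiles and the central limit question for strongly mixing sequences. *Journal of Theoretical Probability*, *10*, 507–555.

Braverman, M., Kol, G., Moran, S., & Saxena, R. R. (2021). Near optimal distributed learning of halfspaces with two parties. In *Conference on Learning Theory*.

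Bücher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *Journal of Theoretical Probability*, *28*, 1028–1037.

Clarkson, K. L. (1988). A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, *17*, 830–847.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and its Applications*, *13*, 691–696.

Dehling, H., & Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability*, *10*, 689–701.

Doukhan, P., Massart, P., & Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré B*, *30*, 63–82.

Doukhan, P., Massart, P., & Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré B*, *31*, 393–427.

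*The empirical process of strongly mixing data* (2026). Preprint, arXiv:2612.26461.

Hansen, B. E. (1996). Stochastic equicontinuity for unbounded dependent heterogeneous arrays. *Econometric Theory*, *12*, 347–359.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica*, *52*, 159–186.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory of Probability and its Applications*, *20*, 135–141.

Ibragimov, I. A., & Linnik, Y. V. (1971). *Independent and stationary sequences of random variables*. Groningen: Wolters-Noordhoff.

Impagliazzo, R., Nisan, N., & Wigderson, A. (1994). Pseudorandomness for network algorithms. In *ACM Symposium on Theory of Computing* (pp. 356–364).

Modha, D. S., & Masry, E. (1996). Minimum complexity regression estimation with weakly dependent observations. *IEEE Transactions on Information Theory*, *42*, 2133–2145.

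Mohr, M. (2020). A weak convergence result for sequential empirical processes under weak dependence. *Stochastics*, *92*, 140–164.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, *15*, 897–919.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, *49*, 237–323.

Rio, E. (1998). Processus empiriques absolument réguliers et entropie universelle. *Probability Theory and Related Fields*, *111*, 585–608.

Rio, E. (2017). *Asymptotic theory of weakly dependent random processes*. Berlin: Springer.

Shao, Q.-M., & Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Annals of Probability*, *24*, 2098–2127.

Surgailis, D. (1984). On multiple Poisson stochastic integrals and associated Markov semigroups. *Probability and Mathematical Statistics*, *3*, 217–239.

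van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

Vapnik, V. (1998). *Statistical learning theory*. New York: Wiley.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probability Theory and Related Fields*, *107*, 467–492.

Yoshihara, K. (1975). Billingsley's theorems on empirical processes of strong mixing sequences. *Yokohama Mathematical Journal*, *23*, 77–83.

Yosida, K., & Hewitt, E. (1952). Finitely additive measures. *Transactions of the American Mathematical Society*, *72*, 46–66.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, *22*, 94–116.

Zou, B., Li, L., & Xu, Z. (2009). The generalization performance of ERM algorithm with strongly mixing observations. *Machine Learning*, *75*, 275–295.
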